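# Path Stressing by Pricing: A Short Proof of the PPS Ratio for QoS Degradation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the approximation guarantee of Predictive Path Stressing (PPS), the greedy routine in the Hephaestus framework of Do et al. for Quality of Service Degradation (QoSD). The guarantee bounds the expected budget by $(1+h\ln n+\ln T+\ln(1/\bar\epsilon))\,\mathsf{OPT}/\mathsf a$, where $\mathsf a$ is the probability that the candidate edges contain those of an optimal solution. Our proof consists of one inequality on paths and one integral, with no recurrence and no separate treatment of the last iteration. As in the original proof, the set of paths is fixed. For the candidate set in the published pseudocode, the bound holds for all non-decreasing weight functions, in every run, and without the factor $1/\mathsf a$. For arbitrary random candidate sets, the printed statement is false, already on three nodes. With candidates redrawn at each iteration, we prove it with the original constant in three cases: under the independence that the original proof uses implicitly, for concave weights, and for all weights once a coin flip is added to each iteration.

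## 1 Introduction

Let $G=(V,E)$ be a directed graph with $n$ nodes and no parallel edges. Spending an integer budget $x_e\le b_e$ on edge $e$ gives it weight $f_e(x_e)$, where $f_e$ is positive and non-decreasing. For a set $\mathcal K$ of source-target pairs and a threshold $T>0$, the QoSD problem [2] is

$$
\min_{\mathbf x\in\mathbb Z^E,\ \mathbf 0\le\mathbf x\le\mathbf b}\|\mathbf x\|_1
\quad\text{subject to}\quad
\sum_{e\in p}f_e(x_e)\ge T\ \text{ for every path }p\text{ joining a pair in }\mathcal K .
$$

We assume that a solution exists and fix an optimal one, $\mathbf x^*$, with cost $\mathsf{OPT}$ and support $\mathcal E^*$. For a tolerance $\bar\epsilon>0$, put

$$
w_{\min}=\min_e f_e(0),\qquad h=\lceil T/w_{\min}\rceil,\qquad L=1+h\ln n+\ln T+\ln(1/\bar\epsilon).
$$

PPS lengthens a set $P$ of paths by greedily spending budget on a candidate set $\mathcal E\subseteq E$. Theorem 1 of Do et al. [1] asserts that if $\Pr[\mathcal E^*\subseteq\mathcal E]=\mathsf a$, then PPS brings the total shortfall of these paths down to $\bar\epsilon$ at expected cost at most $L\cdot\mathsf{OPT}/\mathsf a$.

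The argument in [1, Appendix B.1] starts from a greedy inequality, stated without proof. It turns this into a recurrence in expectation, bounds the resulting product by an exponential, inverts the bound at the penultimate iterate, and estimates the last step separately. It also multiplies the step size by $\mathsf a$ as though that size were independent of the event $\mathcal E^*\subseteq\mathcal E$. Independence can fail, and the conclusion can fail with it.

Our contributions are the following:

- **A short deterministic proof.** In every run, the iterations that see the optimal edges spend at most $L\cdot\mathsf{OPT}$ in total (Lemma 1). The proof includes the greedy inequality and uses no outside result.
- **The PPS ratio with its original constant.** The factor $1/\mathsf a$ follows by linearity of expectation, in the settings listed in Theorem 1.
- **Limits of the statement.** Small examples show that the theorem cannot hold for unrestricted random candidates, or for the outer loop of [1] that replaces $P$ (Propositions 1 and 2).

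## 2 Related Work

**QoS Degradation.** Nguyen and Thai [2] introduced QoSD. Their Adaptive Trading algorithm is the greedy rule studied here with all edges available, and they prove a ratio of $O(h\ln n+\ln T)$ for integer weights [2, Theorem 4.5]. Their proof passes from the current solution to a residual optimum through a chain of hybrid vectors and derives a multiplicative recurrence. Do et al. [1] add the tolerance, the random candidate set and a learned path predictor.

**Greedy Covering.** The ratio $1+\ln(\eta/\epsilon)$ for submodular cover with target $\eta$ and shortfall $\epsilon$ appears in Goyal et al. [3], building on Wolsey [4]. Their proof also uses a recurrence, an exponential estimate and a last-step bound. We use instead the classical idea of pricing each unit of coverage, as in Chvátal [5] and Wolsey [4]. Our integral is also the standard potential of drift analysis [6]. These tools are not new. The simplification comes from applying them within a single run, where the iterations with poor candidates can be left out of the sum.

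**Randomized Steps.** Taking a step with probability inversely proportional to its cost is the idea of Pitt's vertex cover algorithm, generalized by Koufogiannakis and Young [7, Section 4]. We borrow it for arbitrary weights. Their algorithm has ratio at most the number of variables in a constraint, but its selection rule is different from that of PPS.

## 3 Path Stressing by Pricing

### 3.1 Stressing: The Greedy Rule

Following [1, Appendix B.1], fix a set $P$ of simple paths, each joining a pair in $\mathcal K$ and having initial length below $T$, and let

$$
\mathcal C(P,\mathbf x)=\sum_{p\in P}\min\Big(T,\sum_{e\in p}f_e(x_e)\Big).
$$

The set $P$ may come from any predictor. Write $E_P$ for the set of edges on its paths. We work with the *deficits*

$$
r_p(\mathbf x)=\max\Big(0,\,T-\sum_{e\in p}f_e(x_e)\Big),\qquad
R(\mathbf x)=\sum_{p\in P}r_p(\mathbf x)=|P|T-\mathcal C(P,\mathbf x).
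$$

A path in $P$ has fewer than $T/w_{\min}$ edges, and hence at most $h$ nodes. Repeating its last node encodes it uniquely as an element of $V^h$. Thus $|P|\le n^h$ and $R(\mathbf 0)\le n^hT$. We assume $\bar\epsilon\le n^hT$, since otherwise PPS returns $\mathbf 0$ at once.

PPS starts at $\mathbf x=\mathbf 0$ and runs while $R(\mathbf x)>\bar\epsilon$. In iteration $i$ it has a candidate set $\mathcal E_i$. A *move* adds an integer $\Delta\in[1,b_e-x_e]$ to $x_e$ for one edge $e\in\mathcal E_i$, and its *gain* is the decrease in $R$. PPS selects a move of largest gain per unit of budget, preferring the smaller $\Delta$ in a tie on the same edge. If there is no move, the iteration spends nothing. Pseudocode is in Appendix **A**.

### 3.2 Pricing: A Bound for Every Run

Call iteration $i$ *good* if $\mathcal E^*\cap E_P\subseteq\mathcal E_i$. Let $\Delta_i$ be the budget it spends, with $\Delta_i=0$ after the algorithm stops.

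**Lemma 1** (Budget of Good Iterations). *For any sequence of candidate sets, every good iteration has a move, and $\sum_{i\text{ good}}\Delta_i\le L\cdot\mathsf{OPT}$. This remains true if some selected moves are discarded.* (Proof in Appendix **B.1**)

### 3.3 Averaging: The Approximation Ratio

By Lemma 1, it suffices that good iterations account for an $\mathsf a$-fraction of the expected spending.

**Theorem 1** (PPS Ratio). *Let the weight functions be positive and non-decreasing.*

**(a)** *If $\mathcal E_i=E_P$, as in the pseudocode of [1], then PPS returns $\mathbf x$ with $\mathcal C(P,\mathbf x)\ge|P|T-\bar\epsilon$ and $\|\mathbf x\|_1\le L\cdot\mathsf{OPT}$.*

**(b)** *Suppose that in each iteration, conditionally on the past, $\mathcal E^*\subseteq\mathcal E_i$ has probability at least $\mathsf a\in(0,1]$. Suppose also that one of the following holds:*

1. *conditionally on the past, $\Delta_i$ is independent of the event $\mathcal E^*\subseteq\mathcal E_i$;*
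2. *every $f_e$ is concave;*
3. *a selected move of size $\Delta$ is executed with probability $1/\Delta$ and is otherwise discarded.*

*Then the algorithm almost surely returns $\mathbf x$ with $\mathcal C(P,\mathbf x)\ge|P|T-\bar\epsilon$, and*

$$
\mathbb E\|\mathbf x\|_1\le\frac{1+h\ln n+\ln T+\ln(1/\bar\epsilon)}{\mathsf a}\,\mathsf{OPT}.
$$

(Proof in Appendix **B.2**)

Part (a) holds for every $P$. It therefore gives the bound of [1] for the published greedy loop, whatever the distribution of the predicted paths and whatever the value of $\mathsf a$. In part (b), case 1 is the implicit assumption of the original proof. Case 2 includes linear and logarithmic weights. Case 3 modifies the algorithm and places no further condition on the weights or the candidates.

## 4 Counterexamples

**Random Candidates.** The probability hypothesis alone does not imply the bound. One iteration that misses the optimal edges can be very expensive, and a bad candidate set that is never redrawn can spoil the whole run.

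**Proposition 1** (Unrestricted Candidates). *For every $\mathsf a\in(0,1)$, there are three-node instances with $\Pr[\mathcal E^*\subseteq\mathcal E]=\mathsf a$ on which unmodified PPS has arbitrarily large $\mathbb E\|\mathbf x\|_1/(L\cdot\mathsf{OPT})$. The weights can be linear if $\mathcal E$ is drawn once, and quadratic if it is redrawn independently in each iteration.* (Proof in Appendix **B.3**)

**Changing Paths.** The pseudocode of [1] wraps the greedy loop in an outer loop, which keeps $\mathbf x$ and replaces $P$ by the current shortest paths of the violated pairs. The proof in [1] does not treat this outer loop, and the bound does not extend to it.

**Proposition 2** (Replacing the Paths). *With this outer loop, PPS can spend $n-3$ while $L\cdot\mathsf{OPT}=O(\log n)$, even with linear weights, exact shortest paths and $\mathcal E^*\subseteq\mathcal E_i$ throughout.* (Proof in Appendix **B.4**)

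## 5 Conclusion

Each good iteration of PPS costs at most $\mathsf{OPT}$ times the area under $1/\max(u,\bar\epsilon)$ over the interval of deficit that it removes. These intervals do not overlap, and the whole area is $L$. Randomness enters only through the share of the budget spent in good iterations.

## 6 Discussion

**Limitations.** We do not prove Theorem 1 of [1] in its broadest literal reading, because Proposition 1 refutes that reading. Like the original proof, ours evaluates $\mathcal C$ with the true lengths of a fixed set of paths. It gives no guarantee when those lengths are replaced by neural estimates of unspecified accuracy. Remark 2 describes an outer loop that does preserve the bound. The results of [1] on generative modeling and reinforcement learning are separate from the PPS ratio and are not considered here.

## A DETAILS OF PATH STRESSING

**Algorithm 1** (PPS on a fixed path set $P$). Set $\mathbf x\leftarrow\mathbf 0$. For $i=1,2,\dots$:

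1. If $R(\mathbf x)\le\bar\epsilon$, return $\mathbf x$.
2. Obtain $\mathcal E_i$. If it admits no move, go to the next iteration.
3. Choose $e\in\mathcal E_i$ and $\Delta\in\{1,\dots,b_e-x_e\}$ maximizing $\big(R(\mathbf x)-R(\mathbf x+\Delta\mathbf 1_e)\big)/\Delta$. On the chosen edge, take the smallest maximizing $\Delta$.
4. Set $\mathbf x\leftarrow\mathbf x+\Delta\mathbf 1_e$. In case 3 of Theorem 1(b), do so only with probability $1/\Delta$, using a fresh coin.

The tie rule agrees with the pseudocode of [1], which scans $\Delta$ upward and records only strict improvements.

## B THEOREMS AND PROOFS

### B.1 Budget of Good Iterations

*Proof of Lemma 1.* Consider a good iteration starting at $\mathbf x$, and write $r_p=r_p(\mathbf x)$ and $R=R(\mathbf x)>\bar\epsilon$. Let $A=\{e\in E_P:x_e<x_e^*\}$, so that $A\subseteq\mathcal E_i$. For $e\in A$, let $d_e=f_e(x^*_e)-f_e(x_e)\ge0$.

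Since $\mathbf x^*$ is feasible and the weights are non-decreasing, $\sum_{e\in p\cap A}d_e\ge r_p$ for each $p\in P$. In particular, $A\neq\emptyset$. The inequality survives capping each term at $r_p$, because either some term reaches the cap or no term changes.

For $e\in A$, raising $x_e$ to $x_e^*$ is a move of size at most $x_e^*$ and gain $\sum_{p\ni e}\min(r_p,d_e)$. Suppose that the selected move has size $\Delta$ and would leave deficit $R'$. It has the best gain per unit of budget, so

$$
R\ \le\ \sum_{e\in A}\sum_{p\ni e}\min(r_p,d_e)\ \le\ \sum_{e\in A}x_e^*\,\frac{R-R'}{\Delta}\ \le\ \mathsf{OPT}\,\frac{R-R'}{\Delta}.
$$

As $\max(u,\bar\epsilon)\le R$ for $u\in[R',R]$, it follows that

$$
\Delta\ \le\ \mathsf{OPT}\,\frac{R-R'}{R}\ \le\ \mathsf{OPT}\int_{R'}^{R}\frac{du}{\max(u,\bar\epsilon)}.
$$

The deficit never increases, so the intervals $(R',R]$ of the executed moves are disjoint subsets of $[0,n^hT]$. The integral over that whole range is $1+\ln(n^hT/\bar\epsilon)=L$. ∎

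### B.2 PPS Ratio

*Proof of Theorem 1.* The stopping condition is exactly $\mathcal C(P,\mathbf x)\ge|P|T-\bar\epsilon$, and at most $\|\mathbf b\|_1$ moves can be executed.

(a) Every iteration is good. By Lemma 1, each one executes a move, so the algorithm stops, and the total cost is at most $L\cdot\mathsf{OPT}$.

(b) Each iteration executes a move with conditional probability at least $\mathsf a/\max_e b_e$, so the algorithm stops almost surely. Let $I_i$ indicate that iteration $i$ takes place and $\mathcal E^*\subseteq\mathcal E_i$. Such an iteration is good. We claim that

$$
\mathsf a\,\mathbb E[\Delta_i]\le\mathbb E[\Delta_iI_i].
$$

To check this, condition on a past after which iteration $i$ takes place. In case 1 the claim is immediate. In case 2 the gain on any edge is a concave function of $\Delta$ that vanishes at $0$, so the selected move has size $1$. In case 3 a selected move has expected cost $\Delta\cdot(1/\Delta)=1$. In both of these cases $\mathbb E[\Delta_i]\le1$, while $\mathbb E[\Delta_iI_i]=\Pr[I_i=1]\ge\mathsf a$ because a good iteration has a move. This proves the claim.

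All terms are nonnegative, so we may sum over $i$ and apply Lemma 1:

$$
\mathsf a\,\mathbb E\|\mathbf x\|_1\ \le\ \mathbb E\sum_i\Delta_iI_i\ \le\ L\cdot\mathsf{OPT}.\qquad∎
$$

**Remark 1** (Integer weights). If $T$ and all weights are integers, every $\bar\epsilon\in(0,1)$ gives the same algorithm, and it stops with $R=0$. Letting $\bar\epsilon\to1$ replaces $L$ by $1+h\ln n+\ln T$, the constant in [1, Remark 1].

**Remark 2** (Generating the paths). The outer loop of Nguyen and Thai [2, Algorithm 1] preserves the bound. Start with $P=\emptyset$ and $\mathbf x=\mathbf 0$. While some pair has a shortest path of length below $T-\bar\epsilon$, add that path to $P$ and rerun PPS from $\mathbf 0$ with candidates $E_P$. Each added path is new, because those already in $P$ have deficit at most $\bar\epsilon$. The process therefore ends with every pair at distance at least $T-\bar\epsilon$, and Theorem 1(a) bounds the cost of its output by $L\cdot\mathsf{OPT}$.

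### B.3 Unrestricted Candidates

*Proof of Proposition 1.* Let $G$ be a path $s\to v\to t$ with edges $e_1,e_2$. Let $\mathcal K=\{(s,t)\}$, and let $P$ consist of this path. For $q\in\{1,2\}$ and an integer $M\ge2$, set

$$
f_{e_1}(x)=M^q(1+x^q),\qquad f_{e_2}(x)=M^q+x^q,\qquad T=3M^q,\qquad \mathbf b=(M,M),\qquad\bar\epsilon=\tfrac12 .
$$

The initial deficit is $M^q$. Hence $\mathsf{OPT}=1$ and $\mathcal E^*=\{e_1\}$. Also $n=h=3$, so $L=1+\ln(162M^q)$.

Let $\mathcal E=E$ with probability $\mathsf a$, and $\mathcal E=\{e_2\}$ otherwise. If the first draw is $E$, PPS spends one unit on $e_1$ and stops. Suppose that the first draw is $\{e_2\}$.

- If $q=1$ and the draw is kept, PPS makes $M$ unit moves on $e_2$.
- If $q=2$, the ratio $\Delta^2/\Delta$ has its unique maximum at $\Delta=M$. PPS spends $M$ and stops before any redraw.

In both cases $\mathbb E\|\mathbf x\|_1=\mathsf a+(1-\mathsf a)M$, whereas $L=O(\log M)$. ∎

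For example, $q=2$, $M=100$ and $\mathsf a=1/2$ give expected cost $50.5$, while $L\cdot\mathsf{OPT}/\mathsf a<31$.

### B.4 Replacing the Paths

*Proof of Proposition 2.* Take an edge $s\to v$ and $N\ge2$ branches $v\to u_j\to t$, so that $n=N+3$. Let $\mathcal K=\{(s,t)\}$, $T=5$, $\bar\epsilon=1/2$ and $b_e=2$ for all $e$. Each edge $vu_j$ has weight $1+2x$, and every other edge has weight $1+x$.

Two units on $sv$ are feasible, and no single unit is. Thus $\mathsf{OPT}=2$, and we may take $\mathcal E^*=\{sv\}$. Here $h=5$, so $L=1+\ln(10n^5)$.

In each outer round, $P$ consists of one shortest path. It uses an untouched branch $j$, has deficit $2$, and contains $sv$, so $\mathcal E^*\subseteq E_P$. One unit on $vu_j$ has ratio $2$, while every other move on $E_P$ has ratio at most $1$. PPS spends that unit and the round ends, leaving the other branches unchanged. There are therefore $N$ rounds, of total cost $N=n-3$. ∎
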